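# A Sharp Collision-Free Condition and Global Shepherding of a Single Target within a Swarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In selective shepherding, a repelling agent (the shepherd) must bring one member of a swarm (the target sheep) to a goal without causing collisions. For a planar swarm with bounded repulsion, Deng, Li, Ogura, and Wakamiya showed that a sufficiently weak shepherd causes no collisions, and they asked for a necessary and sufficient condition. We give such a condition, allowing also unequal sensitivities to the shepherd and bounded disturbances. For the identical, undisturbed sheep of the original model, the condition holds for every shepherd gain $\gamma_1$. With the other parameters fixed, the worst-case long-time separation of $N$ such sheep has exact order $1/(N+\gamma_1)$. For the same model, we steer the target to the goal from every collision-free initial state when the shepherd's speed may grow without bound. Under a constant speed limit $v$, we achieve an asymptotic error arbitrarily close to $\gamma_1/v$. This value is optimal in the limit of shepherds that stay far from the swarm.

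## I. Introduction

Long-range attraction and short-range repulsion give a standard description of animal groups and robotic swarms [1]. *Shepherding* moves such a group indirectly, through an external agent that its members avoid [2]. A shepherding method should come with two guarantees: the sheep stay apart, and the task is completed.

Several rigorous guidance results are available. Licitra et al. [3] herded individual agents without swarm interaction forces. Pierson and Schwager [4] reduced herding by several robots to the control of a unicycle. Ko and Zuazua [5] proved controllability of one evader by one driver in a second-order model, and treated larger herds numerically. Tsunoda et al. [6] guided a sheep, or a flock treated as a disc, onto a circle around the goal. Concerning safety, Ha et al. [7] obtained collision avoidance and a positive minimal distance for swarmalators, and Carrillo et al. [8] found sharp conditions for singular Cucker–Smale interactions. These two models contain no shepherd.

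The closest work is that of Deng et al. [9], whose model we use. Their main theorem [9, Theorem 1] excludes collisions when the largest shepherd force $f_y^{\max}$ is below the largest sheep repulsion $M_b$. However, that theorem gives no lower bound on distances, and its proof assumes that the first collision occurs at a single location. Their control theorem [9, Theorem 5] asserts invariance of sublevel sets but not convergence. They left open both a necessary and sufficient collision-free condition and a global guarantee for their controller. We know of no later result that settles either question.

In this study, we prove the following.

1. We characterize the collision-free property, allowing unequal sensitivities and bounded disturbances (Theorem 1). In the model of [9], the hypothesis $f_y^{\max}<M_b$ can be removed entirely, and an explicit separation holds uniformly in time.
2. In that model, the separation bound has the optimal order jointly in $N$ and $\gamma_1$. We also find the optimal constant in two parameter regimes (Theorem 2).
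3. In that model, new controllers solve the guidance problem globally if the shepherd's speed may grow without bound (Theorem 5 and Proposition 7). Under a constant speed limit, we give upper and lower bounds on the attainable error (Theorems 5 and 6).

Section II introduces the model. Section III treats collisions, and Section IV treats guidance. Section V evaluates the bounds for the parameters used in [9].

## II. Problem statement

Let $x_i(t)\in\mathbb R^2$, $i\in\mathcal N=\{1,\dots,N\}$, be the positions of $N>2$ sheep. The shepherd follows a locally Lipschitz path $y(t)\in\mathbb R^2$ with velocity $u_y=\dot y$. The sheep obey

$$\dot x_i=w_i+\kappa_i f_{yi}+d_i(t),\tag{1}$$

where

$$w_i=\sum_{j\ne i}\bigl(-m_a(x_i-x_j)+\phi_b(x_i-x_j)\bigr),\qquad f_{yi}=\phi_y(x_i-y).$$

The repulsions are $\phi_b(p)=h_b(\|p\|)p/\|p\|$ and $\phi_y(p)=h_y(\|p\|)p/\|p\|$, with $\phi_y(0)=0$ and

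$$h_b(s)=\min\Bigl\{M_b,\frac{m_b}{s}\Bigr\},\qquad
h_y(s)=\begin{cases}\dfrac{\gamma_1}{s}\exp\Bigl(\dfrac1{\ell_y}-\dfrac1s\Bigr),&0<s\le\ell_y,\\[2mm] \gamma_1/s,&s>\ell_y.\end{cases}$$

The constants $m_a,m_b,\ell_b,\ell_y,\gamma_1$ are positive, and $M_b=m_b/\ell_b$. The sensitivities $\kappa_i\ge0$ are constants, with extreme values $\kappa_{\min}$ and $\kappa_{\max}$. The disturbances $d_i$ are measurable and satisfy $\|d_i\|\le\bar d$. The model of [9] is the case $\kappa_i=1$, $\bar d=0$, which we call the *nominal model*.

The field $\phi_y$ is bounded and globally Lipschitz. We write

$$f_y^{\max}=\max_{s>0}h_y(s),\qquad L_b=\frac{M_b}{\ell_b},\qquad L_y=\gamma_1\max\Bigl\{\frac1{\ell_y^2},\frac4{27}\Bigr\}.$$

For $\ell_y\le1$ we have $f_y^{\max}=\gamma_1/\ell_y$, the expression used in [9].

Let $\delta_{ij}=\|x_i-x_j\|$. A state is *collision-free* if $\delta_{ij}>0$ for all $i\ne j$, and all initial states are assumed to be collision-free. The right-hand side of (1) grows at most linearly and is locally Lipschitz at such states. Hence a unique solution exists until a collision occurs.

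**Problem 1** ([9]). In the nominal model, suppose that the shepherd knows the sheep positions and can evaluate the forces. Given a target $T\in\mathcal N$, choose $u_y$ so that $x_T(t)\to0$.

## III. Collision-Free Condition

The results of this section are expressed through

$$\sigma=2M_b-2\bar d-(\kappa_{\max}-\kappa_{\min})f_y^{\max},\qquad \Lambda=N(m_a+L_b)+\kappa_{\max}L_y .$$

**Theorem 1.** *System (1) remains collision-free for all initial states, shepherd paths, and disturbances if and only if $\sigma\ge0$. In that case, for all $i\neq j$ and $t\ge0$,*

$$\delta_{ij}(t)\ge\exp(-\Lambda t)\,\delta_{ij}(0)+\bigl(1-\exp(-\Lambda t)\bigr)\frac{\sigma}{\Lambda}.\tag{2}$$

*In particular, the nominal model is collision-free for all parameter values, and $\delta_{ij}(t)\ge\min\{\delta_{ij}(0),2M_b/\Lambda\}$.*

For the nominal model, let $\delta^*$ be the infimum of $\liminf_{t\to\infty}\min_{i\ne j}\delta_{ij}(t)$ over all initial states and shepherd paths.

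**Theorem 2.** *In the nominal model,*

$$\frac{2M_b}{N(m_a+L_b)+L_y}\le\delta^*\le\frac{2M_b}{Nm_a+\gamma_1/\bigl(\ell_y(\ell_y+2M_b/m_a)\bigr)}.\tag{3}$$

*Thus, for fixed $m_a,m_b,\ell_b,\ell_y$, the order of $\delta^*$ is exactly $1/(N+\gamma_1)$. With these parameters fixed, the following also hold.*

*(a) If $2M_b<m_a\ell_b$, then $\delta^*\sim2M_b/(Nm_a)$ as $\gamma_1/N\to0$.*

*(b) If $\ell_y^2\le27/4$, then $\delta^*\sim2M_b\ell_y^2/\gamma_1$ as $\gamma_1/N\to\infty$.*

The argument in [9], following [7], sums over a colliding cluster and bounds the shepherd's force by its magnitude. We instead follow one pair, as is customary in mean-field estimates [10]. Two nearby sheep feel almost the same compression from every third agent, while their mutual repulsion stays close to $M_b$. The discontinuity of $\phi_b$ is handled by the standard monotonicity of radial fields.

**Lemma 3.** *For $(\phi,L)=(\phi_b,L_b)$ and $(\phi,L)=(\phi_y,L_y)$, and all $p,q$ in the domain of $\phi$,*

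$$(p-q)^\top(\phi(p)-\phi(q))\ge-L\|p-q\|^2 .$$

*Proof.* Clearly $h_b'\ge-L_b$ almost everywhere. For $s>\ell_y$ we have $h_y'\ge-\gamma_1/\ell_y^2$. For $s<\ell_y$,

$$h_y'(s)=\gamma_1\exp\Bigl(\frac1{\ell_y}-\frac1s\Bigr)\frac{1-s}{s^3}\ge-\frac{4\gamma_1}{27}.$$

So in both cases $k(s)=h(s)+Ls$ is nonnegative and nondecreasing. Put $\psi(p)=\phi(p)+Lp=k(\|p\|)p/\|p\|$. For $p,q\ne0$, the Cauchy–Schwarz inequality gives

$$(p-q)^\top(\psi(p)-\psi(q))\ge\bigl(k(\|p\|)-k(\|q\|)\bigr)(\|p\|-\|q\|)\ge0 .$$

For $\phi_y$, the case of a zero argument follows by continuity. ∎

*Proof of Theorem 1.* Before any collision, let $n=(x_i-x_j)/\delta_{ij}$. Almost everywhere,

$$\begin{aligned}\dot\delta_{ij}={}&-Nm_a\delta_{ij}+2h_b(\delta_{ij})+\sum_{k\ne i,j}n^\top\bigl(\phi_b(x_i-x_k)-\phi_b(x_j-x_k)\bigr)\\&+\kappa_in^\top(f_{yi}-f_{yj})+(\kappa_i-\kappa_j)n^\top f_{yj}+n^\top(d_i-d_j).\end{aligned}\tag{4}$$

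We have $h_b(\delta_{ij})\ge M_b-L_b\delta_{ij}$. By Lemma 3, the sum is at least $-(N-2)L_b\delta_{ij}$, and the next term is at least $-\kappa_{\max}L_y\delta_{ij}$. Bounding the last two terms by their magnitudes, we obtain

$$\dot\delta_{ij}\ge\sigma-\Lambda\delta_{ij}.$$

This gives (2) up to the first collision. If $\sigma\ge0$, the right-hand side of (2) is bounded away from zero on bounded time intervals, so no collision occurs.

Conversely, let $\sigma<0$. Relabel so that $\kappa_1=\kappa_{\max}$ and $\kappa_2=\kappa_{\min}$, and choose $s_*$ with $h_y(s_*)=f_y^{\max}$. Place all agents on a line, identified with $\mathbb R$. For $\epsilon\in(0,1)$, take

$$y\equiv0,\qquad x_1(0)=s_*,\qquad x_2(0)=s_*+\epsilon,\qquad x_k(0)=s_*+k\quad(k\ge3).$$

Let $d_1=\bar d$, $d_2=-\bar d$, and $d_k=0$ otherwise. The line is invariant.

Suppose that no collision occurs, so that the order of the sheep is preserved. Since $h_b$ is nonincreasing, every term of the sum in (4) for the pair $(1,2)$ is nonpositive. The speeds are bounded on $[0,1]$ uniformly in $\epsilon$, so $f_{y1}$ and $f_{y2}$ both equal $f_y^{\max}+O(\epsilon+t)$. Therefore $\dot\delta_{12}\le\sigma+C(\epsilon+t)$ on $[0,1]$, with $C$ independent of $\epsilon$. At $t=2\epsilon/|\sigma|$ this gives $\delta_{12}\le-\epsilon+O(\epsilon^2)$, which is impossible for small $\epsilon$. ∎

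*Remark 1.* Regarding the shepherd's force as an arbitrary disturbance amounts to taking $\kappa_i=0$ and $\bar d=f_y^{\max}$. Then $\sigma\ge0$ reads $f_y^{\max}\le M_b$. Apart from the equality case, the condition of [9] is therefore the best one that uses only the magnitude of that force.

From now on, we consider only the nominal model. Define

$$\bar x=\frac1N\sum_ix_i,\qquad z_i=x_i-\bar x,\qquad \bar f=\frac1N\sum_if_{yi},$$

$$D_0=\frac{M_b}{m_a}+\frac{2f_y^{\max}}{Nm_a},\qquad D=\max\{D_0,\ell_y\}.$$

Since $\sum_iw_i=0$, we have $\dot{\bar x}=\bar f$.

**Lemma 4.** *For every initial state and shepherd path, $\max_i\|z_i\|\le D_0$ for all large $t$. Moreover, the compact set*

$$\mathcal K=\Bigl\{z:\ \sum_iz_i=0,\ \ \|z_i\|\le D,\ \ \|z_i-z_j\|\ge M_b/\Lambda\ \ (i\neq j)\Bigr\}$$

*is forward invariant and is reached in finite time.*

*Proof.* We have $\dot z_i=-Nm_az_i+\sum_{j\ne i}\phi_b(z_i-z_j)+f_{yi}-\bar f$. Hence

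$$\frac{d}{dt}\|z_i\|\le-Nm_a(\|z_i\|-D_0)-M_b$$

almost everywhere. The claims follow from this inequality and (2) with $\sigma=2M_b$. ∎

*Proof of Theorem 2.* The lower bound in (3) follows from (2).

For the upper bound, place the sheep on a line with $x_1<\dots<x_N$, and let the shepherd follow $y=x_1-\ell_y$. By (2), the closed-loop solution is global and preserves the order. The length $\lambda=x_N-x_1$ satisfies

$$\dot\lambda\le2(N-1)M_b-Nm_a\lambda-\frac{\gamma_1\lambda}{\ell_y(\ell_y+\lambda)}.$$

The right-hand side is strictly decreasing in $\lambda$ and has a zero $\lambda_*\in(0,2M_b/m_a)$. Thus $\limsup\lambda\le\lambda_*$. Some gap is at most $\lambda/(N-1)$, so

$$\delta^*\le\frac{\lambda_*}{N-1}=\frac{2M_b}{Nm_a+\gamma_1/(\ell_y(\ell_y+\lambda_*))}.\tag{5}$$

This proves (3).

In case (a), $2D_0<\ell_b$ when $\gamma_1/N$ is small. By Lemma 4, all distances are eventually below $\ell_b$. There $\phi_b(p)=M_bp/\|p\|$, and the proof of Lemma 3 applies to this field with $L=0$. Hence (4) gives $\delta^*\ge2M_b/(Nm_a+L_y)$, which together with (3) proves (a).

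In case (b), $L_y=\gamma_1/\ell_y^2$. The equality in (5) and $\lambda_*<2M_b/m_a$ show that $\lambda_*=O(N/\gamma_1)\to0$. So (5) and the lower bound in (3) are asymptotically equal. ∎

## IV. Control Design

Our shepherd orbits the swarm and varies its speed along the orbit. Write

$$\bar x-y=re,\qquad r=\|\bar x-y\|,\qquad\|e\|=1 .$$

Let $J$ be the rotation by $\pi/2$, and let $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. We say that the shepherd is *positioned at radius $R$* if $z\in\mathcal K$ and $r=R$.

A *speed profile* is a positive, nondecreasing $C^1$ function $v$ on $[0,\infty)$ such that $\frac{d}{dt}(1/v)\to0$. Examples are positive constants, $\log(2+t)$, and $\exp(t)$.

**Theorem 5.** *Consider the nominal model. Let $v$ be a speed profile, let $0<\eta\le1/8$, and put $\rho(t)=(1+2\eta)\gamma_1/v(t)$. There is $R_0$, depending only on the model, $\eta$, and $v(0)$, such that the following holds for every $R\ge R_0$ and every initial state.*

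*The shepherd can be positioned at radius $R$ in finite time with speed at most $v(0)$. If it then applies*

$$u_y=\bar f-\frac{\gamma_1}{\rho}\Bigl(1+\eta\operatorname{sat}\frac{e^\top x_T}{\rho}\Bigr)Je,\tag{6}$$

*then no sheep collide, $y$ is bounded, $\|u_y(t)\|\le v(t)$, and*

$$\|x_T(t)\|\le(1+6\eta)\frac{\gamma_1}{v(t)}\quad\text{for all large }t.\tag{7}$$

*In particular, Problem 1 is solved whenever $v(t)\to\infty$.*

The next theorem shows that the error $\gamma_1/v$ is not an artifact of this controller.

**Theorem 6.** *Consider the nominal model and any control with $\|u_y\|\le v$, where $v>0$ is constant.*

*(a) For each $\eta\in(0,1)$ there is $R_1$, depending only on the model, $\eta$, and $v$, such that if $r(t)\ge R_1$ for all large $t$, then*
$$\limsup_{t\to\infty}\|x_T\|\ge(1-\eta)\gamma_1/v .$$

*(b) If $\gamma_1/v>3D$, $z(0)\in\mathcal K$, and $r(0)\ge\gamma_1/v-D$, then*
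$$\limsup_{t\to\infty}\|x_T\|\ge\gamma_1/v-3D .$$

The radius $R_0$ is not explicit. When the speed is unrestricted, the following controller solves Problem 1 with explicit parameters.

**Proposition 7.** *In the nominal model, let $R\ge2D$ and $a(p)=-p/(2\sqrt{1+\|p\|^2})$. From every initial state, positioning the shepherd at radius $R$ and then applying*

$$u_y=\bar f-\frac{R(1+t)}{1+e^\top a(x_T)}Je\tag{8}$$

*gives $x_T(t)\to0$, with $y$ bounded and no collisions.*

The proof of Theorem 5 has three steps. We first position the shepherd. We then show that the interaction force on the target becomes negligible compared with the force of a distant shepherd. The target then behaves as a perturbed unicycle, and we stabilize the center of its turning circle. Unicycle reductions appear in [4], circular limit motions in [5], [6], and feedback on the turning center in [11].

We begin with a far-field estimate. Let $z\in\mathcal K$ and $r\ge2D$. Then $\|x_i-y\|\ge\ell_y$, so $f_{yi}=\gamma_1(re+z_i)/\|re+z_i\|^2$. The identity

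$$\Bigl\|\frac p{\|p\|^2}-\frac q{\|q\|^2}\Bigr\|=\frac{\|p-q\|}{\|p\|\|q\|}$$

gives

$$\Bigl\|f_{yi}-\frac{\gamma_1}re\Bigr\|\le\frac{2\gamma_1D}{r^2},\qquad\|\bar f\|\le\frac{2\gamma_1}r.\tag{9}$$

The stacked force $w=(w_1,\dots,w_N)$ equals $-\nabla E$, where

$$E(x)=\sum_{i<j}\Bigl(\frac{m_a}2\delta_{ij}^2-\int_0^{\delta_{ij}}h_b(s)\,ds\Bigr).$$

Both $E$ and $w$ are translation invariant, and $w$ is Lipschitz on a neighborhood of $\mathcal K$. Since $\dot z_i=w_i+f_{yi}-\bar f$, estimate (9) yields

$$\dot E\le-\tfrac12\|w\|^2+C_0r^{-4},\qquad C_0=2N\gamma_1^2D^2.\tag{10}$$

The first lemma shows that even a slow shepherd cannot be trapped inside the swarm. It uses the idea behind Earnshaw's theorem in electrostatics.

**Lemma 8.** *Let $v_0>0$, $R\ge2D$, and $R>2\gamma_1/v_0$. From every initial state, the shepherd can be positioned at radius $R$ in finite time with $\|u_y\|\le v_0$.*

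*Proof.* The shepherd first waits until $z\in\mathcal K$. It then suffices to reach $r>R$. Indeed, by (9), the control $u_y=v_0e$ gives $\dot r\le2\gamma_1/R-v_0<0$ until $r=R$. If $v_0>f_y^{\max}$, any straight run at speed $v_0$ reaches $r>R$.

For general $v_0$, put $p_i=x_i-y$ and

$$H(p)=E(p)+\sum_iU(p_i),\qquad U(p_i)=-\int_0^{\|p_i\|}h_y(s)\,ds .$$

Under a constant control $u$, we have $\dot p=-\nabla H(p)-\mathbf u$, where $\mathbf u=(u,\dots,u)$. The function $U$ has Lipschitz gradient, and $\Delta U=-(sh_y(s))'/s\le0$ almost everywhere. Hence $U$ is superharmonic.

Suppose that $r\le R$ at every state reachable by piecewise constant controls of norm at most $v_0$. The closure $\mathcal A$ of this reachable set is compact and collision-free by Lemma 4. By continuous dependence, $\mathcal A$ is forward invariant under such controls. Let $p^*$ minimize $H$ on $\mathcal A$. Taking $u=0$ shows that $\nabla H(p^*)=0$.

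For $\|u\|=v_0$, let $p^u(t)$ be the solution from $p^*$, and let $G(t)=\nabla H(p^*-t\mathbf u)$. By translation invariance of $w$,

$$G_i(t)=\phi_y(p_i^*)-\phi_y(p_i^*-tu).$$

The Lipschitz field $\phi_y$ has one-sided directional derivatives everywhere. Thus $G(t)=t\Gamma(u)+o(t)$ as $t\downarrow0$ for some $\Gamma(u)$, and $G(t)=O(t)$ uniformly in $u$. Some $p_i^*$ is nonzero. The component of $\Gamma_i(u)$ orthogonal to this $p_i^*$ is $h_y(\|p_i^*\|)/\|p_i^*\|$ times that of $u$. Hence $\Gamma(u)\ne0$ for almost every $u$.

The difference $q=p^u-(p^*-t\mathbf u)$ satisfies $q(0)=0$ and $\dot q=-G(t)+O(\|q\|)$. Therefore $q=-t^2\Gamma(u)/2+o(t^2)$, and

$$H(p^u(t))-H(p^*-t\mathbf u)=G(t)^\top q+O(\|q\|^2)=-\tfrac12t^3\|\Gamma(u)\|^2+o(t^3).$$

The left-hand side is $O(t^3)$ uniformly in $u$. By dominated convergence, its average over the circle $\|u\|=v_0$ is negative for small $t>0$. The average of $H(p^*-t\mathbf u)$ is at most $H(p^*)$, because $U$ is superharmonic and $E$ is translation invariant. So $H(p^u(t))<H(p^*)$ for some $u$, contradicting minimality. ∎

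The second lemma controls the interaction forces. It requires no uniqueness or nondegeneracy of the equilibria of the swarm.

**Lemma 9.** *Let $\nu>0$.*

*(a) For all sufficiently large $R$, every solution with $r(t)=R$ for large $t$ satisfies $\|w\|\le\nu/R$ for large $t$.*

*(b) Let $v>0$ be constant. For all sufficiently large $R$, every solution with $\|u_y\|\le v$ and $r\ge R$ on some interval $[t_0,\infty)$ satisfies*

$$\sup_{t\ge t_0}\int_{t_0}^t\Bigl(\|w\|-\frac\nu r\Bigr)ds<\infty .$$

*The thresholds for $R$ depend only on the model, $\nu$, and, in (b), $v$.*

*Proof.* We use the following case of the Łojasiewicz inequality [12, Theorem 3.1]. If a continuous subanalytic function $E$ on $\mathbb R^n$ is $C^1$ near a critical point $p$, then $|E-E(p)|^\theta\le C\|\nabla E\|$ near $p$ for some $\theta\in[0,1)$ and $C>0$.

Our $E$ is continuous and subanalytic, being a finite sum of continuous functions of the distances, each made of two analytic pieces. Cover its critical points in $\mathcal K$ by finitely many neighborhoods on which the inequality holds. On the rest of $\mathcal K$, $\|w\|$ is bounded away from zero. We obtain a finite nonempty set $S\subset\mathbb R$ and constants $C_1>0$ and $\alpha\in(1,2)$ such that

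$$\|w\|^2\ge8C_1\mu^\alpha\quad\text{on }\mathcal K,\qquad\mu=\operatorname{dist}(E,S).\tag{11}$$

*Claim.* Suppose that, for large $t$, we have $r\ge2D$ and a positive locally Lipschitz function $b(t)$ satisfies

$$C_0r^{-4}\le C_1b^\alpha,\qquad|\dot b|\le C_1b^\alpha,\qquad 2b<|s-s'|\ \text{ for distinct }s,s'\in S.\tag{12}$$

Then there is $E_*\in S$ with $|E-E_*|\le b$ for all large $t$.

To prove the claim, start at a time after which (12) holds and $z\in\mathcal K$. By (10)–(12), $\dot E\le-3C_1\mu^\alpha$ whenever $\mu\ge b$. Since $\dot E$ is continuous, each function $E-s\pm b$ with $s\in S$ is strictly decreasing near each of its zeros, and so has at most one zero. Consequently, either the claim holds or $\mu>b$ for all large $t$.

In the second case, $E$ decreases to a limit $E_*$. Since $\dot E\le-3C_1\mu^\alpha$, this limit lies in $S$. Eventually $\mu=E-E_*$, and then

$$\frac d{dt}\bigl(\mu^{1-\alpha}-b^{1-\alpha}\bigr)\ge2C_1(\alpha-1)>0 .$$

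The difference therefore becomes positive, contradicting $\mu>b$. This proves the claim.

(a) Fix $\epsilon>0$ and take $b=\epsilon/R^2$. Since $\alpha<2$, (12) holds for large $R$. The claim and (10) give, for large $t$,

$$\int_t^{t+1}\|w\|^2ds\le4\epsilon R^{-2}+2C_0R^{-4}.$$

Because $w$ is Lipschitz on $\mathcal K$, (9) gives $\bigl|\frac d{dt}\|w\|^2\bigr|\le C(\|w\|^2+R^{-4})$. Hence

$$\|w(t)\|^2\le\int_t^{t+1}\Bigl(\|w\|^2+\Bigl|\frac d{ds}\|w\|^2\Bigr|\Bigr)ds\le C'(\epsilon R^{-2}+R^{-4}),$$

where $C'$ depends only on the model. Choose $\epsilon=\nu^2/(2C')$ and then $R$ large.

(b) We have $|\dot r|\le\bar v:=v+f_y^{\max}$. Take $b=\epsilon/r$ with $\epsilon=\nu^2/(4\bar v)$. Then $|\dot b|\le\epsilon\bar v/r^2$, so (12) holds for large $R$, again because $\alpha<2$. By the claim, $B=r(E-E_*)$ eventually satisfies $|B|\le\epsilon$. If also $C_0R^{-2}\le\nu^2/4$, then (10) gives

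$$\dot B\le-\frac r2\|w\|^2+\frac{\nu^2}{2r}\le-\nu\Bigl(\|w\|-\frac\nu r\Bigr)$$

for large $t$. Integration proves (b). ∎

With these lemmas, we can prove the three results.

*Proof of Theorem 5.* Take $R\ge\max\{2D,2\rho(0)/\eta\}$. Lemma 8 applies with $v_0=v(0)$. Under (6), the vector $\bar f-u_y$ is orthogonal to $e$, so $r$ remains equal to $R$. By Theorem 1, the closed-loop solution is global and collision-free. By (9),

$$\|u_y\|\le\frac{2\gamma_1}R+\frac{(1+\eta)\gamma_1}\rho\le\frac{(1+2\eta)\gamma_1}{\rho}=v .$$

Let a prime denote differentiation with respect to $\tau=\gamma_1t/R$. Define

$$c=x_T+\rho Je,\qquad\chi=\operatorname{sat}(e^\top x_T/\rho)=\operatorname{sat}(e^\top c/\rho).$$

Then

$$e'=\frac{1+\eta\chi}\rho Je,\qquad c'=-\eta\chi e+\xi,\qquad\xi=\frac R{\gamma_1}(w_T+f_{yT})-e+\rho'Je .$$

By (9), $\|\xi\|\le R\|w\|/\gamma_1+2D/R+|\rho'|$, and $\rho'\to0$ by assumption. Put $\zeta=\eta^2/16$. Choose $R_0$ so large that, in addition, $2D/R_0\le\zeta/3$ and Lemma 9(a) applies with $\nu=\gamma_1\zeta/3$. Then $\|\xi\|\le\zeta$ and $|\rho'|\le\zeta$ for all large times. We consider only such times.

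Where $\|c\|\ge\eta\rho$, write $c=\|c\|(\cos\varphi\,e+\sin\varphi\,Je)$. In this region $\chi\cos\varphi\ge\eta\cos^2\varphi$, so

$$\|c\|'\le-\eta^2\cos^2\varphi+\zeta .$$

Moreover,

$$1+\rho\varphi'=-\eta\chi+\frac{\rho\,\eta\chi\sin\varphi}{\|c\|}+\frac{\rho\,(Jc)^\top\xi}{\|c\|^2}.$$

Since $|\chi|\le\min\{1,\|c\|/\rho\}$, we get $|1+\rho\varphi'|\le2\eta+\zeta/\eta\le1/2$.

Consider the Lyapunov function

$$V=\|c\|-\frac{\eta^2}4\rho\sin2\varphi-2\eta\rho .$$

In the same region,

$$V'\le-\frac{\eta^2}2-\frac{\eta^2}2(1+\rho\varphi')\cos2\varphi+2\zeta\le-\frac{\eta^2}8 .$$

For $0<\|c\|\le3\eta\rho/2$ we have $V<0$. Thus $\max\{V,0\}$, extended by zero at $c=0$, is locally Lipschitz along the solution and decreases at rate at least $\eta^2/8$ while positive. It vanishes after a finite time, and from then on $\|c\|\le3\eta\rho$. Therefore

$$\|x_T\|\le(1+3\eta)\rho\le(1+6\eta)\gamma_1/v .$$

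Finally, $\|y\|\le\|x_T\|+D+R$, so $y$ is bounded. ∎

*Proof of Theorem 6.* We use the identities

$$\dot r=e^\top(\bar f-u_y),\qquad r\dot e=(I-ee^\top)(\bar f-u_y).$$

Since $r$ grows at most linearly, $\int^\infty dt/r=\infty$.

(a) Suppose that $\|x_T\|\le(1-\eta)\gamma_1/v$ for all large $t$. If $R_1$ is large enough, then (9) gives, for large $t$,

$$\frac d{dt}(e^\top x_T)\ge\frac{\gamma_1}r-\frac{2\gamma_1D}{r^2}-\|w\|-\frac{(1-\eta)\gamma_1}{vr}\Bigl(v+\frac{2\gamma_1D}{r^2}\Bigr)\ge\frac{\eta\gamma_1}{2r}-\|w\| .$$

Enlarge $R_1$ so that Lemma 9(b) applies with $\nu=\eta\gamma_1/4$. Then $e^\top x_T\to\infty$, a contradiction.

(b) Put $\rho_0=\gamma_1/v$. For $r\ge2D$, the inversion $p\mapsto p/\|p\|^2$ maps the disc with center $re$ and radius $D$ onto the disc with center $re/(r^2-D^2)$ and radius $D/(r^2-D^2)$. By convexity, the latter contains $\bar f/\gamma_1$. Hence

$$e^\top\bar f\ge\frac{\gamma_1}{r+D},\qquad|(Je)^\top\bar f|\le\frac{\gamma_1D}{r^2-D^2}.$$

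In particular, $\dot r>0$ when $2D\le r<\rho_0-D$. So $r\ge\rho_0-D$ at all times, which implies

$$r\,e^\top\bar f\ge v(\rho_0-D),\qquad r\|\dot e\|\le v\,\frac{\rho_0-D}{\rho_0-2D}.$$

It follows that

$$\frac d{dt}(e^\top\bar x)\ge\frac{v(\rho_0-D)}r\Bigl(1-\frac{\|\bar x\|}{\rho_0-2D}\Bigr).$$

If $\limsup\|\bar x\|<\rho_0-2D$, then $e^\top\bar x\to\infty$, a contradiction. The assertion follows from $\|x_T-\bar x\|\le D$. ∎

*Proof of Proposition 7.* We have $2\gamma_1/R\le\gamma_1/\ell_y\le f_y^{\max}$, so the explicit maneuver in Lemma 8 works with any $v_0>f_y^{\max}$. Under (8), $r$ remains equal to $R$, and the solution is global and collision-free by Theorem 1. Writing $e=e_\theta=(\cos\theta,\sin\theta)^\top$, we have $\dot\theta=(1+t)/(1+e^\top a(x_T))$.

We apply the classical averaging transformation. Identify $\mathbb R^2$ with $\mathbb C$, and let $p^\dagger$ denote the complex conjugate. For $\|p\|\le D$,

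$$\phi_y(p+Re_\theta)=\frac{\gamma_1}R\sum_{k\ge0}\Bigl(-\frac{p^\dagger}R\Bigr)^k\exp\bigl(\mathrm i(k+1)\theta\bigr).$$

For a fixed vector $a$, only the term $k=0$ contributes to the average of $\phi_y(p+Re_\theta)(1+e_\theta^\top a)$ over $\theta$. That average is $\gamma_1a/(2R)$, independently of $p$. Hence

$$P(p,a,\theta)=\int_0^\theta\Bigl(\phi_y(p+Re_s)-\frac{\gamma_1a}{2R}\Bigr)(1+e_s^\top a)\,ds$$

is periodic in $\theta$. It is bounded, together with its first derivatives, for $\|p\|\le D$ and $\|a\|\le1/2$.

Set $\tilde x_i=x_i-P(z_i,a(x_T),\theta)/(1+t)$. The time derivatives of $z_i$ and $a(x_T)$ are bounded, and $w$ is Lipschitz near $\mathcal K$. Thus, for large $t$,

$$\dot{\tilde x}_i=w_i(\tilde x)+\frac{\gamma_1}{2R}a(\tilde x_T)+O(1/t).$$

Since $\sum_iw_i=0$, we obtain $\frac d{dt}E(\tilde x)\le-\frac12\|w(\tilde x)\|^2+O(t^{-2})$. As $E(\tilde x)$ is bounded, $w(\tilde x)$ is square integrable near infinity. It is also Lipschitz in time, so it tends to zero. Therefore

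$$\frac d{dt}\|\tilde x_T\|\le-\frac{\gamma_1}{4R}\frac{\|\tilde x_T\|}{\sqrt{1+\|\tilde x_T\|^2}}+o(1).$$

This forces $\tilde x_T\to0$, and hence $x_T\to0$. As before, $\|y\|\le\|x_T\|+D+R$. ∎

*Remark 2.* Controllers (6) and (8) differ from the one in [9], and we make no claim about the global behavior of the latter. For $v_0\le f_y^{\max}$, Lemma 8 proves that a positioning maneuver exists but does not give a formula for it.

## V. Numerical Example

We evaluate the bounds for the parameters of [9]: $N=200$, $m_a=10$, $m_b=5$, $M_b=10$, and $\ell_b=\ell_y=0.5$. The values below come from the theorems, not from simulations.

The condition of [9] requires $\gamma_1<5$. For $\gamma_1=1$, Theorem 2 gives

$$3.3\times10^{-3}\le\delta^*\le1.0\times10^{-2}.$$

For $\gamma_1=500$, which is one hundred times that threshold, it gives

$$2.5\times10^{-3}\le\delta^*\le8.4\times10^{-3}.$$

Now let $\gamma_1=1$, so that $D=1.002$. The experiments in [9] use the tolerance $\|x_T\|<0.1$. By Theorem 5, any constant speed limit $v>10$ suffices to bring the target within this tolerance and keep it there, from every initial state. For $v=0.1$, Theorems 5 and 6(b) show that the infimum of the asymptotic errors that can be guaranteed from all initial states lies between $6.99$ and $10$.

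## VI. Conclusion and Future works

We characterized when a shepherded swarm with bounded repulsion is collision-free. For the model of Deng et al., no restriction on the shepherd is needed, and the worst-case separation has order $1/(N+\gamma_1)$ when the other parameters are fixed. This separation confines the shape of the swarm to a compact collision-free set, which allowed us to guide the target from every collision-free initial state.

Our controllers achieve exact convergence with a speed that tends to infinity, and Theorem 6(b) rules out global exact convergence when $v<\gamma_1/(3D)$. It remains open whether a sufficiently fast shepherd of bounded speed can always achieve it. By Theorem 6(a), such a shepherd would have to come within a fixed distance of the swarm at arbitrarily late times.

## References

[1] V. Gazi and K. M. Passino, "A class of attractions/repulsion functions for stable swarm aggregations," *Int. J. Control*, vol. 77, no. 18, pp. 1567–1579, 2004.

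[2] N. K. Long, K. Sammut, D. Sgarioto, M. Garratt, and H. A. Abbass, "A comprehensive review of shepherding as a bio-inspired swarm-robotics guidance approach," *IEEE Trans. Emerg. Topics Comput. Intell.*, vol. 4, no. 4, pp. 523–537, 2020.

[3] R. A. Licitra, Z. I. Bell, and W. E. Dixon, "Single-agent indirect herding of multiple targets with uncertain dynamics," *IEEE Trans. Robot.*, vol. 35, no. 4, pp. 847–860, 2019.

[4] A. Pierson and M. Schwager, "Controlling noncooperative herds with robotic herders," *IEEE Trans. Robot.*, vol. 34, no. 2, pp. 517–525, 2018.

[5] D. Ko and E. Zuazua, "Asymptotic behavior and control of a 'guidance by repulsion' model," arXiv:1911.01133, 2019.

[6] Y. Tsunoda, Y. Sueoka, T. Wada, and K. Osuka, "Design of mobile control for multiple agents inspired by sheepdog shepherding and its verification," *Trans. Inst. Syst. Control Inf. Eng.*, vol. 34, no. 7, pp. 191–198, 2021.

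[7] S.-Y. Ha, J. Jung, J. Kim, J. Park, and X. Zhang, "Emergent behaviors of the swarmalator model for position-phase aggregation," *Math. Models Methods Appl. Sci.*, vol. 29, no. 12, pp. 2225–2269, 2019.

[8] J. A. Carrillo, Y.-P. Choi, P. B. Mucha, and J. Peszek, "Sharp conditions to avoid collisions in singular Cucker–Smale interactions," arXiv:1609.03447, 2016.

[9] Y. Deng, A. Li, M. Ogura, and N. Wakamiya, "Collision-free shepherding control of a single target within a swarm," arXiv:2306.12044, 2023.

[10] J. A. Carrillo, Y.-P. Choi, and M. Hauray, "The derivation of swarming models: Mean-field limit and Wasserstein distances," in *Collective Dynamics from Bacteria to Crowds*. Springer, 2014, pp. 1–46.

[11] R. Sepulchre, D. A. Paley, and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Trans. Autom. Control*, vol. 52, no. 5, pp. 811–824, 2007.

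[12] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, no. 4, pp. 1205–1223, 2007.
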